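\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dg}{\dagger}
\newcommand{\eps}{\varepsilon}
\newcommand{\gsa}{\gamma_{\mathrm{sa}}}
\newcommand{\gmon}{\gamma_{\mathrm{mon}}}

\title[Lavrentiev regularization without self-adjointness]{A necessary and sufficient source condition for uniform low-order rates in Lavrentiev regularization of smooth monotone problems}
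\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study equations $F(x)=y$, where $F$ is monotone on a real Hilbert space and has $k$ Lipschitz continuous derivatives near the solution $x^\dg$. The derivative $A=F'(x^\dg)$ need not be self-adjoint. Fix $A$, an initial guess $x_0$, an exponent $0<p<1/2$ and $k\ge1/p$. We prove that Lavrentiev regularization has the rate $O(\delta^{p/(1+p)})$, uniformly over all such $F$ with a given sufficiently large bound on the derivatives, if and only if
\[
|\ip{x_0-x^\dg}{h}|\le C\bigl(\ip{Ah}{h}^{p}+\|A^*h\|^{4p/(3+2p)}\bigr)\qquad\text{for all unit vectors }h .
\]
Necessity holds for the best choice of the regularization parameter and needs only cubic operators. For normal $A$ it follows that the H\"older source condition of order $p$ guarantees this uniform rate exactly when the spectrum near zero lies in a sector of half-angle less than $\pi/2$. For $1/2<p\le1$ and $k\ge2$, the condition from the linear theory suffices for every $A$. We also find the minimax exponents under H\"older source conditions of order $0<\nu\le1$ for every $k$, with an arbitrarily small loss in the upper bound at $\nu=1/2$. Dropping self-adjointness lowers the exponent precisely when $\nu<1/2$ and $k\ge3$; for large $k$ it falls from $\nu/(1+\nu)$ to $3\nu/(4+\nu)$.
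\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

\subsection{The equation and its regularization}

Let $X$ be a real Hilbert space and let $F:X\to X$ be continuous and monotone, that is, $\ip{F(x)-F(\tilde x)}{x-\tilde x}\ge0$ for all $x,\tilde x$. A solution $x^\dg$ of $F(x)=y$ is to be recovered from data with $\|y^\delta-y\|\le\delta$. Given an initial guess $x_0$ and $\alpha>0$, Lavrentiev's method computes the solution $x_\alpha^\delta$ of
\begin{equation}\label{eq:lav}
F(x)+\alpha(x-x_0)=y^\delta .
\end{equation}
Its iterated form \cite{bs,mn} takes one Newton step for \eqref{eq:lav} at each member of a sequence $\alpha_j\to0$.

Write $A:=F'(x^\dg)$ and $e_0:=x_0-x^\dg$. If $F$ is linear, the H\"older source condition
\begin{equation}\label{eq:hoelder}
e_0=A^\nu v,\qquad 0<\nu\le1,
\end{equation}
gives the rate $O(\delta^{\nu/(1+\nu)})$, whether or not $A$ is self-adjoint \cite{taut}. For nonlinear $F$, Singh and Sharma \cite{ss} consider the iterated method without structural nonlinearity conditions. They assume that $F$ is a potential operator, so that $F'$ is self-adjoint, and that $\nu\ge1$. They ask whether self-adjointness can be removed, and what happens for $\nu<1$, where a formal argument suggests the linear exponent \cite[Remarks~2.7 and~4.4]{ss}. The nonlinear case $\nu<1$ is also left open in \cite{ssd}.

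These two questions turn out to be linked, for a reason that has nothing to do with the stopping rule. We therefore ask:
\begin{center}
\emph{For which $A$ and $e_0$ does a convergence rate survive every smooth monotone nonlinearity?}
\end{center}

\subsection{Rates with and without structural conditions}

For $\nu=1$, a Lipschitz continuous derivative suffices for the rate $O(\sqrt\delta)$ \cite{taut}. Lower rates are usually derived from an additional hypothesis on $F$, such as exact or approximate range invariance \cite{bh,hkr,mn,taut}. Hofmann, Kaltenbacher and Resmerita \cite{hkr} also introduced variational source conditions involving $\ip{F(x)-F(x^\dg)}{x-x^\dg}$. These are sufficient conditions, and they constrain $F$ in a whole neighborhood of $x^\dg$.

For linear equations, Plato \cite{plato} proved converse results without self-adjointness. A different effect of non-self-adjointness is known there: when $A^\nu$ in \eqref{eq:hoelder} is replaced by $(A^*)^\nu$, the rates of Lavrentiev's method persist for $\nu<1/2$ and can saturate beyond that value \cite{neubauer,pmh}. The loss found below is nonlinear, occurs for $\nu<1/2$, and affects every reconstruction method.

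\subsection{Earlier results, and the results of this paper}

The table places the present work among those just discussed.

\begin{center}
\small
\begin{tabular}{lll}
\toprule
Reference & Hypothesis on the monotone operator & Scope\\
\midrule
\cite{taut} & Lipschitz derivative & rate for $\nu=1$\\
\cite{bh,hkr,mn,taut} & structural or variational condition & low-order rates\\
\cite{plato} & linear & converse results\\
\cite{ss} & self-adjoint Lipschitz derivative & heuristic stopping, $\nu\ge1$\\
\textbf{this paper} & \textbf{$k$ Lipschitz derivatives} & \textbf{rates, converse, minimax exponents}\\
\bottomrule
\end{tabular}
\end{center}

\smallskip
We prove the following.
\begin{itemize}
\item[(i)] \emph{The exact source condition.} Let $0<p<1/2$ and $k\ge1/p$. For each individual pair $(A,e_0)$, the inequality in the abstract is necessary and sufficient for the rate $O(\delta^{p/(1+p)})$ to hold uniformly over the operators with derivative $A$ and a fixed, sufficiently large bound on their derivatives. For $1/2<p\le1$ and $k\ge2$, the uniform rate holds exactly when it holds for the linearized equation. This is the main result (Theorem~\ref{thm:main}).
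\item[(ii)] \emph{How far self-adjointness can be relaxed.} For $p<1/2$ and $k\ge1/p$, we characterize the operators $A$ for which every $e_0\in\mathcal R(A^p)$ has the uniform rate (Corollary~\ref{cor:op}). Angle-bounded operators qualify. With the Volterra operator as derivative, the linear rate can be lost (Subsection~\ref{subsec:volterra}).
\item[(iii)] \emph{Minimax exponents.} Under \eqref{eq:hoelder}, we determine for every $k\ge1$ the best exponent available to any method, with and without self-adjointness. Lavrentiev's method attains it, up to an arbitrarily small loss if $\nu=1/2$ (Theorem~\ref{thm:minimax}).
\end{itemize}
The main tool is a nonlinearity condition that every monotone operator with $k\ge2$ satisfies automatically (Proposition~\ref{prop:key}). The first term of our source condition is a homogeneous form of the linear condition in \cite[Section~3.2]{hkr}; homogeneous inequalities of this type go back to \cite{aehqs}. To our knowledge, the second exponent and the necessity of the combined condition are new.

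\subsection{Plan and notation}

Section~\ref{sec:prelim} contains the assumptions and the linear estimates. Section~\ref{sec:nonlin} derives the consequences of monotonicity, and Section~\ref{sec:main} proves the error estimates and their converse. H\"older source conditions and examples are treated in Section~\ref{sec:hoelder}. We put
\begin{gather*}
G(h):=F(x^\dg+h)-y,\qquad E(h):=\ip{G(h)}{h}\ge0,\\
|h|_A:=\ip{Ah}{h}^{1/2},\qquad w_\beta:=(A+\beta I)^{-1}e_0 .
\end{gather*}
The letter $C$ denotes constants depending only on the exponents and on the numbers $k$, $M$, $R$ introduced below, unless the context says otherwise.

\section{Preliminaries, assumptions, and source conditions}\label{sec:prelim}

\begin{assumption}\label{ass:F}
The operator $F:X\to X$ is continuous and monotone, and $F(x^\dg)=y$. On the open ball $B_1(x^\dg)$ it is $k\ge1$ times Fr\'echet differentiable, $\|F^{(j)}(x)\|\le M$ for $1\le j\le k$, and $F^{(k)}$ has Lipschitz constant $M$.
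\end{assumption}

By the Browder--Minty theorem, \eqref{eq:lav} is uniquely solvable. Let $x_\alpha$ be its solution for exact data. Strong monotonicity of $F+\alpha I$ gives
\begin{equation}\label{eq:defect}
\|x-x_\alpha\|\le\alpha^{-1}\|F(x)+\alpha(x-x_0)-y\|\qquad\text{for all }x\in X,
\end{equation}
and in particular $\|x_\alpha^\delta-x_\alpha\|\le\delta/\alpha$. The bias $u:=x_\alpha-x^\dg$ satisfies
\begin{equation}\label{eq:bias}
G(u)+\alpha u=\alpha e_0,\qquad\|u\|\le\|e_0\| .
\end{equation}
Our goal in each upper bound is the estimate
\begin{equation}\label{eq:rate}
\|x_\alpha^\delta-x^\dg\|\le C\delta^\gamma\qquad\text{for }\alpha=\delta^{1-\gamma},\quad 0<\delta\le1,\quad\|y^\delta-y\|\le\delta .
\end{equation}
For this it is enough to show $\|u\|\le C\delta^\gamma$ for small $\delta$.

The operators $A$ and $A^*$ are accretive, that is, linear and monotone. Hence $|\cdot|_A$ is a seminorm, and
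\begin{equation}\label{eq:cs}
|\ip{(A+A^*)f}{g}|\le2|f|_A|g|_A .
\end{equation}
A bounded accretive operator $B$ satisfies $\|\beta(B+\beta I)^{-1}\|\le1$ and $\|B(B+\beta I)^{-1}\|\le1$ for $\beta>0$. Its powers of order $0<\nu<1$ are $B^\nu=\frac{\sin\pi\nu}{\pi}\int_0^\infty t^{\nu-1}(B+tI)^{-1}B\,dt$. Splitting this integral at $t=\|Bh\|/\|h\|$ yields the moment inequality
\begin{equation}\label{eq:moment}
\|B^\nu h\|\le C\|Bh\|^\nu\|h\|^{1-\nu}.
\end{equation}
We call $A$ \emph{angle-bounded} if $|\ip{Af}{g}|\le c_A|f|_A|g|_A$ for all $f,g$. Self-adjoint accretive operators have this property with $c_A=1$.

\begin{definition}
For $0<p\le1$, the \emph{linear condition} $\mathrm L(p)$ holds with constant $R$ if
\[
\beta\|w_\beta\|\le R\beta^p\qquad\text{for all }\beta>0 .
\]
For $0<p\le q<1/2$, the \emph{mixed condition} $\mathrm S(p,q)$ holds with constant $R$ if
\begin{equation}\label{eq:S}
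|\ip{e_0}{h}|\le R\bigl(|h|_A^{2p}\|h\|^{1-2p}+\|A^*h\|^q\|h\|^{1-q}\bigr)\qquad\text{for all }h\in X .
\end{equation}
\end{definition}

Either condition implies $\|e_0\|\le C$. Since $\beta\|w_\beta\|\le\|e_0\|$, only small $\beta$ matter in $\mathrm L(p)$.

\begin{lemma}\label{lem:linear}
\begin{itemize}
\item[(i)] $\mathrm S(p,q)$ implies $\mathrm L(p)$, with constant $C$.
\item[(ii)] Assume $\mathrm L(p)$. If $p<1/2$, then $|w_\beta|_A\le C\beta^{p-1/2}$ for all $\beta>0$. If $p>1/2$, then $|w_\beta|_A\le C$ for $0<\beta\le1$.
\item[(iii)] Assume \eqref{eq:hoelder} with $\|v\|\le R$. Then $\mathrm L(\nu)$ holds with constant $C$, and $|\ip{e_0}{h}|\le C\|A^*h\|^\nu$ for unit vectors $h$. If $A$ is angle-bounded and $\nu<1/2$, then also $|\ip{e_0}{h}|\le C(1+c_A)|h|_A^{2\nu}$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Take $h=\beta(A^*+\beta I)^{-1}w_\beta$. Then $\ip{e_0}{h}=\beta\|w_\beta\|^2$, $\|h\|\le\|w_\beta\|$, $\|A^*h\|\le\beta\|w_\beta\|$ and $|h|_A^2\le\beta\|w_\beta\|^2$. Thus \eqref{eq:S} gives $\beta\|w_\beta\|\le R(\beta^p+\beta^q)$.

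(ii) The difference $d=w_\beta-w_{2\beta}$ solves $(A+2\beta I)d=\beta w_\beta$. Therefore $|d|_A^2\le\beta\|w_\beta\|^2\le R^2\beta^{2p-1}$. If $p<1/2$, sum over $\beta,2\beta,4\beta,\dots$ and use $w_t\to0$ as $t\to\infty$. If $p>1/2$, stop at the first parameter $t>1$, where $|w_t|_A^2\le\ip{e_0}{w_t}\le\|e_0\|^2$.

(iii) The first two claims follow from \eqref{eq:moment}, applied to $A$ and $\beta(A+\beta I)^{-1}v$, and to $A^*$ and $h$. For the last one, $e_0=Aw_\beta+\beta w_\beta$ and (ii) give $|\ip{e_0}{h}|\le C(c_A\beta^{\nu-1/2}|h|_A+\beta^\nu)$. Let $\beta\downarrow|h|_A^2$.
\end{proof}

The only converse result we quote is the linear one.

\begin{proposition}[{Plato \cite[Theorem~4.5]{plato}}]\label{prop:plato}
Let $F(x)=y+A(x-x^\dg)$ with $A$ bounded and accretive, and let $0<p\le1$. If
\[
\sup_{\|y^\delta-y\|\le\delta}\ \inf_{\alpha>0}\|x_\alpha^\delta-x^\dg\|=O(\delta^{p/(1+p)})\qquad\text{as }\delta\to0,
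\]
then $\mathrm L(p)$ holds with some constant.
\end{proposition}

\section{Nonlinearity estimates implied by monotonicity}\label{sec:nonlin}

In this section Assumption~\ref{ass:F} holds with $k\ge2$. For $x\in B_1(x^\dg)$ we write $|h|_x:=\ip{F'(x)h}{h}^{1/2}$ and $E_x(h):=\ip{F(x+h)-F(x)}{h}$. We begin with estimates along a line.

\begin{lemma}\label{lem:line}
If $x,x+h\in B_1(x^\dg)$ and $\|z\|<1$, then
\begin{gather}
|h|_x^2\le C\bigl(E_x(h)+\|h\|^{k+2}\bigr),\label{eq:line1}\\
\max\bigl\{E(z),\,|z|_{x^\dg+z}^2\bigr\}\le2|z|_A^2+M\|z\|^4 .\label{eq:line2}
\end{gather}
\end{lemma}

\begin{proof}
The function $g(t)=\ip{F'(x+th)h}{h}$ is nonnegative on $[0,1]$ and has integral $E_x(h)$. It differs from its Taylor polynomial $\pi$ of degree $k-1$ at zero by at most $M\|h\|^{k+2}$. All norms on the polynomials of this degree are equivalent, so $g(0)=\pi(0)\le C\int_0^1|\pi|$. This proves \eqref{eq:line1}.

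For \eqref{eq:line2}, add the nonnegative quantity $E(-z)$, respectively $|z|_{x^\dg-z}^2$, and expand at $x^\dg$. The terms containing $F''(x^\dg)$ cancel.
\end{proof}

The next lemma concerns monotone maps of the plane. For a polynomial, $\|\cdot\|_1$ denotes the sum of the absolute values of the coefficients.

\begin{lemma}\label{lem:plane}
Let $(P,Q):[-1,1]^2\to\mathbb R^2$ be monotone and vanish at the origin. Let $\tilde P$ and $\tilde Q$ be polynomials in $(s,t)$ of degree at most $k$, divisible by $t^2$ and by $t$, respectively. Suppose that, for some function $b$ and some $B\ge0$, we have $P(1,0)\le B$, $Q(0,1)\le B$, and
\[
|P(s,t)-P(s,0)-t\,b(s)-\tilde P(s,t)|\le B,\qquad|Q(s,t)-Q(s,0)-\tilde Q(s,t)|\le B
\]
on the square. Then $\|\tilde P\|_1+\|\tilde Q\|_1\le C_kB$, where $C_k$ depends only on $k$.
\end{lemma}

\begin{proof}
Subtracting the skew map $b(0)(t,-s)$ from $(P,Q)$ preserves the hypotheses, so we may assume $b(0)=0$. If the lemma fails, scaling gives a sequence of such data with
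\[
\|\tilde P\|_1+\|\tilde Q\|_1=1,\qquad 0<B\le1,\qquad B\to0 .
\]
Along a subsequence, $(\tilde P,\tilde Q)$ converges to a nonzero polynomial map $H=(P^0,Q^0)$.

\emph{The limit is monotone on $[0,1]\times[-1,1]$.} We have $|\tilde P|\le t^2$ and $|\tilde Q|\le|t|$. Hence $|P(0,t)|\le B+t^2$ and $|Q(0,t)|\le B+|t|$. Let $0\le s\le1$. Monotonicity gives $0\le P(s,0)\le B$ and $P(s,t)\ge P(0,t)$, and so
\[
-t\,b(s)\le3B+2t^2 .
\]
Monotonicity between $(s,0)$ and $(0,t)$ gives
\[
t\,Q(s,0)\le s\bigl(P(s,0)-P(0,t)\bigr)+t\,Q(0,t)\le3B+2t^2 .
\]
Taking $t=\pm\sqrt B$, we get $|b(s)|\le5\sqrt B$ and $|Q(s,0)|\le5\sqrt B$. Thus $(P,Q)\to H$ uniformly on $[0,1]\times[-1,1]$, and $H$ is monotone there.

\emph{The limit vanishes on both axes.} Divisibility gives $H(s,0)=0$. For every $s\in[-1,1]$, including negative $s$, the function $Q^0(s,\cdot)$ is a limit of the nondecreasing functions $Q(s,\cdot)-Q(s,0)$. So $\partial_tQ^0\ge0$ on the whole square. Since $Q^0(0,0)=0$ and $Q^0(0,1)\le0$, the polynomial $Q^0(0,\cdot)$ is zero.

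It follows that $\partial_tQ^0(\cdot,t)$ has an interior minimum at $s=0$, so $\partial_s\partial_tQ^0(0,t)=0$. Consequently $\partial_sQ^0(0,t)=\partial_sQ^0(0,0)=0$. The symmetric part of $H'(0,t)$ is positive semidefinite and has the diagonal entry $\partial_tQ^0(0,t)=0$. Its off-diagonal entry must then vanish, which means $\partial_tP^0(0,t)=0$. Hence $H(0,t)=0$.

\emph{Conclusion.} The map $H$ vanishes at the vertices $a_i$ of the triangle $(0,0)$, $(1,0)$, $(0,1)$. At an interior point $x$, the three numbers $\ip{H(x)}{x-a_i}$ are nonnegative, and their combination with the barycentric coordinates of $x$ is zero. All three vanish, so $H(x)=0$. A polynomial map vanishing on an open set is zero, which is a contradiction.
\end{proof}

\begin{proposition}\label{prop:key}
If $\|h\|+\|z\|<1$, then
\begin{equation}\label{eq:key}
|\ip{G(z)-Az}{h}|\le C\bigl(E(h)+E(z)+\|z\|^2(\|h\|+\|z\|)^k\bigr).
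\end{equation}
\end{proposition}

\begin{proof}
The functions $P(s,t)=\ip{G(sh+tz)}{h}$ and $Q(s,t)=\ip{G(sh+tz)}{z}$ form a monotone map with $P(1,0)=E(h)$ and $Q(0,1)=E(z)$. Put $b(s)=\partial_tP(s,0)$. In the Taylor polynomials of $P$ and $Q$ of degree $k$ at the origin, let $\tilde P$ and $\tilde Q$ collect the terms divisible by $t^2$ and by $t$, respectively.

Let $N$ be the difference between $G$ and its Taylor polynomial of degree $k$. Then $\|N'(x)\|\le M\|x\|^k$ and $\|N''(x)\|\le M\|x\|^{k-1}$. Integrating $\ip{N''[z,z]}{h}$ twice and $\ip{N'z}{z}$ once with respect to $t$, we see that Lemma~\ref{lem:plane} applies with
\[
B=E(h)+E(z)+M\|z\|^2(\|h\|+\|z\|)^k .
\]
The left side of \eqref{eq:key} equals $|P(0,1)-b(0)|$, which is at most $B+|\tilde P(0,1)|\le(1+C_k)B$.
\end{proof}

For $p>1/2$ we use a simpler estimate. It combines Glaeser's inequality for nonnegative functions \cite{glaeser} with the identity behind Korn's inequality. Bounds of this type for convex potentials appear in \cite{nesterov}.

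\begin{lemma}\label{lem:korn}
For $x\in B_{1/2}(x^\dg)$ and $z,d\in X$,
\[
|\ip{F''(x)[z,z]}{d}|\le C\bigl(\|z\|^2|d|_x+\|z\|\,|z|_x\|d\|\bigr).
\]
\end{lemma}

\begin{proof}
Put $D(h;f,g)=\frac12\bigl(\ip{F''(x)[h,f]}{g}+\ip{F''(x)[h,g]}{f}\bigr)$. For unit vectors $h,f$ and $|t|\le1/2$,
\[
0\le\ip{F'(x+th)f}{f}\le|f|_x^2+tD(h;f,f)+Mt^2/2 .
\]
Choose $t=\pm|f|_x/(2\sqrt M)$, or let $t\to0$ if $|f|_x=0$. This gives $|D(h;f,f)|\le C|f|_x$. By polarization, $|D(h;f,g)|\le C(|f|_x+|g|_x)$ for unit vectors. The claim follows by homogeneity from $\ip{F''(x)[z,z]}{d}=2D(z;z,d)-D(d;z,z)$.
\end{proof}

\section{Error estimates and their converse}\label{sec:main}

\subsection{Sufficiency}

The first estimate covers every $k\ge2$.

\begin{theorem}\label{thm:upper}
Let Assumption~\ref{ass:F} hold with $k\ge2$, let $0<\gamma<1/3$, and put
\begin{equation}\label{eq:pq}
p=\max\Bigl\{\frac{\gamma}{1-\gamma},\ \frac{k+1}{k}\,\gamma\Bigr\},\qquad
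q=\max\Bigl\{\frac{4\gamma}{3-\gamma},\ \frac{4k-2}{3k-2}\,\gamma\Bigr\}.
\end{equation}
If $\mathrm S(p,q)$ holds with constant $R$, then \eqref{eq:rate} holds with $C=C(k,\gamma,M,R)$.
\end{theorem}

\begin{proof}
Note that $p\le q<1/2$. We shall correct the direction of the bias to a vector $h$ for which both $|h|_A$ and $\|A^*h\|$ are small, and then apply \eqref{eq:S}.

\emph{Step 1: scales.} Let $\delta$ be small and $\eta=\delta^\gamma$, so that $\delta=\alpha\eta$. Define
\begin{gather*}
\rho_1=\min\{\eta,\delta^{1/(k+1)}\},\qquad\rho=\min\{\eta,\delta^{1/(2k-1)}\},\\
\mu=\delta/\rho_1,\qquad m=(\delta/\rho)^{1/2},\qquad\eps=(\delta\rho)^{1/2}.
\end{gather*}
We have $\rho_1\le\rho\le\eta$ and $\rho^{2k-1}\le\delta\le\rho^3$. Together with \eqref{eq:pq} this gives
\begin{equation}\label{eq:scales}
\rho^k\le\eps,\qquad\alpha\le m^2\le\min\{\eps,\mu\},\qquad\mu^p=(m\sqrt\eps)^q=\eta .
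\end{equation}

We may assume $\|u\|\ge\eta$. Put $n=u/\|u\|$ and $T=\ip{e_0}{n}/\eta$. Testing \eqref{eq:bias} with $n$ yields $\ip{G(u)}{n}+\alpha\|u\|=T\delta$. Thus $\|u\|\le T\eta$ and $T\ge1$, and it remains to bound $T$. By monotonicity along the line through $u$,
\begin{equation}\label{eq:Ern}
E(rn)\le T\delta r\qquad\text{for }0\le r\le\|u\| .
\end{equation}
Applying \eqref{eq:line1} to $h=\rho_1n$ and using $\rho_1^{k+1}\le\delta$, we obtain
\begin{equation}\label{eq:nA}
|n|_A^2\le CT\mu .
\end{equation}

\emph{Step 2: a dual estimate.} Let $\|z\|_\eps^2=|z|_A^2+\eps\|z\|^2$, and let $\|f\|_*=\sup\{\ip{f}{z}:\|z\|_\eps\le1\}$. Consider any $z$ with $\|z\|_\eps\le T^{1/4}\eps$. Then
\[
|z|_A^2\le T\delta\rho,\qquad\|z\|^2\rho^k\le T\delta\rho,\qquad\|z\|^4\le T\delta\rho\le\alpha\|e_0\| .
\]
In particular $\|z\|+\rho<1$ for small $\delta$, independently of $T$. By \eqref{eq:line2}, $E(z)\le CT\delta\rho$. Proposition~\ref{prop:key} with $h=\rho n$ and \eqref{eq:Ern} now give
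\[
|\ip{G(z)-Az}{n}|\le CT\delta .
\]
Monotonicity between $z$ and $u$ gives
\[
\ip{G(z)}{u}+\ip{G(u)}{z}\le E(z)+E(u)\le CT\delta\|u\| .
\]
Put $\tau=\alpha/\|u\|$, so that $G(u)/\|u\|=\tau e_0-\alpha n$. The last two displays show that $\ip{A^*n+\tau e_0-\alpha n}{z}\le CT\delta$. Since $\delta/\eps=m$, we conclude that
\begin{equation}\label{eq:dual}
\|A^*n+\tau e_0-\alpha n\|_*\le CT^{3/4}m .
\end{equation}

\emph{Step 3: the corrected direction.} Let $w=w_\eps$. By Lemma~\ref{lem:linear}, \eqref{eq:scales} and $\tau\le\alpha/\eta$,
\begin{equation}\label{eq:w}
\|w\|_\eps\le C\eps^{p-1/2}\le Cm^{2p-1}\le C\eta/m,\qquad\tau\|w\|_\eps\le C\alpha/m\le Cm .
\end{equation}
Write $e_0=-A^*w+(A+A^*+\eps I)w$. By \eqref{eq:cs}, the second summand has dual norm at most $2\|w\|_\eps$. Also $\|\alpha n\|_*\le\alpha/\sqrt\eps\le m$. Hence \eqref{eq:dual} implies
\[
\|f\|_*\le CT^{3/4}m\qquad\text{for }f:=A^*(n-\tau w).
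\]
Let $d=(A^*+\eps I)^{-1}f$. Then $\|d\|_\eps^2=\ip{f}{d}$, so $\|d\|_\eps\le CT^{3/4}m$. The vector $h=n-\tau w-d$ satisfies $A^*h=\eps d$. From \eqref{eq:scales}, \eqref{eq:nA} and \eqref{eq:w} we get
\[
\|h\|\le CT^{3/4},\qquad|h|_A\le CT^{3/4}\sqrt\mu,\qquad\|A^*h\|\le CT^{3/4}m\sqrt\eps .
\]

\emph{Step 4: conclusion.} Condition \eqref{eq:S} and \eqref{eq:scales} give $|\ip{e_0}{h}|\le CT^{3/4}\eta$. By \eqref{eq:w},
\[
\ip{e_0}{\tau w}=\tau\|w\|_\eps^2\le C\eta,\qquad\ip{e_0}{d}=\ip{w}{f}\le CT^{3/4}\eta .
\]
Adding the three bounds yields $T\eta=\ip{e_0}{n}\le CT^{3/4}\eta$. Hence $T\le C$.
\end{proof}

\begin{proposition}\label{prop:high}
Let Assumption~\ref{ass:F} hold with $k\ge2$, and let $\mathrm L(p)$ hold with constant $R$ for some $1/2<p\le1$. Then \eqref{eq:rate} holds with $\gamma=p/(1+p)$.
\end{proposition}

\begin{proof}
We must show $\|u\|\le C\alpha^p$ for small $\alpha$. Put $z=\alpha w_\alpha$, $d=u-z$ and $x=x^\dg+z$. Then $\|z\|\le R\alpha^p$, so $\|z\|^2/\alpha\to0$. Lemma~\ref{lem:linear}(ii) and \eqref{eq:line2} give $|z|_x\le C\alpha$. Since $Az+\alpha z=\alpha e_0$,
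\[
G(u)-G(z)+\alpha d=Az-G(z).
\]
In particular $\|d\|\le C\|z\|^2/\alpha\to0$. Test this equation with $d$, and use $G(z)-Az=\frac12F''(x)[z,z]+O(\|z\|^3)$, Lemma~\ref{lem:korn} and \eqref{eq:line1}. The result is
\[
E_x(d)+\alpha\|d\|^2\le C\bigl(\|z\|^2E_x(d)^{1/2}+\|z\|^2\|d\|^2+\alpha\|z\|\|d\|\bigr).
\]
The first term on the right is at most $E_x(d)+C\|z\|^4$. The second is at most $\alpha\|d\|^2/2$ for small $\alpha$. Thus $\|d\|^2\le C(\|z\|^2+\|z\|\|d\|)$, and $\|u\|\le C\|z\|$ follows.
\end{proof}

\subsection{Necessity}

Fix $x^\dg$, $y$ and $x_0$. Let $\mathcal F_k(A,M)$ be the class of operators that satisfy Assumption~\ref{ass:F} and $F'(x^\dg)=A$. We come to the main result.

\begin{theorem}\label{thm:main}
Let $A$ be a bounded accretive operator, let $M\ge\|A\|+6$, let $0<p\le1$ with $p\ne1/2$, and let $k\ge\max\{2,1/p\}$. Put $\gamma=p/(1+p)$. The following statements are equivalent.
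\begin{itemize}
\item[(a)] Estimate \eqref{eq:rate} holds with one constant for all $F\in\mathcal F_k(A,M)$.
\item[(b)] There is $C_0>0$ such that, for all polynomial $F\in\mathcal F_k(A,M)$ of degree at most three and all $0<\delta\le1$,
\[
\sup_{\|y^\delta-y\|\le\delta}\ \inf_{\beta>0}\|x_\beta^\delta-x^\dg\|\le C_0\delta^\gamma .
\]
\item[(c)] With some constant, $e_0$ satisfies $\mathrm S\bigl(p,\frac{4p}{3+2p}\bigr)$ if $p<1/2$, and $\mathrm L(p)$ if $p>1/2$.
\end{itemize}
\end{theorem}

\begin{proof}
If $p<1/2$ and $k\ge1/p$, then $\gamma\ge1/(k+1)\ge1/(2k-1)$. Both maxima in \eqref{eq:pq} are then attained at their first entries, which equal $p$ and $q:=4p/(3+2p)$. So (c) implies (a) by Theorem~\ref{thm:upper} and Proposition~\ref{prop:high}. Clearly (a) implies (b).

Assume (b). The affine operator belongs to the class, so Proposition~\ref{prop:plato} gives $\mathrm L(p)$ with some constant $R$. This settles the case $p>1/2$. Let $p<1/2$ and suppose that $\mathrm S(p,q)$ fails.

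\emph{Step 1: the operator and the data.} For arbitrarily large $K\ge2$ there is a unit vector $n$ with
\[
\eta:=\ip{e_0}{n}>K\bigl(|n|_A^{2p}+\|A^*n\|^q\bigr).
\]
Define $\alpha$ by $\eta=K\alpha^p$, and put
\[
\delta=\alpha\eta,\qquad\lambda=\alpha^{(3+2p)/4},\qquad\zeta=\alpha^{(1+2p)/4}.
\]
Then $|n|_A^2\le\alpha$ and $\|A^*n\|\le\lambda$. Since $\eta\le\|e_0\|$, we have $\alpha\le1$ and $\delta\le1$ for large $K$.

Let $\Pi$ be the orthogonal projection onto $n^\perp$, and define
\[
F(x^\dg+h)=y+Ah+\|\Pi h\|^2\Pi h,\qquad y^\delta=y+\delta n .
\]
The cubic term is the gradient of the convex function $\|\Pi h\|^4/4$. Its derivatives have norm at most $6$ on the unit ball, so $F\in\mathcal F_k(A,M)$. By (b) there is $\beta>0$ such that $g:=x_\beta^\delta-x^\dg$ satisfies
\[
\|g\|\le2C_0\delta^\gamma=2C_0K^{\gamma-1}\eta\le\eta/2,
\]
provided $K$ is large. With $r=\|\Pi g\|$, equation \eqref{eq:lav} reads
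\begin{equation}\label{eq:g}
Ag+r^2\Pi g+\beta g=\beta e_0+\delta n .
\end{equation}

\emph{Step 2: a lower bound for $r$.} Testing \eqref{eq:g} with $n$ gives
\[
(\alpha+\beta)\eta=\ip{g}{n}\bigl(|n|_A^2+\beta\bigr)+\ip{\Pi g}{A^*n}\le(\alpha+\beta)\eta/2+r\lambda .
\]
As $\alpha\eta/\lambda=K\zeta$, it follows that
\begin{equation}\label{eq:r}
r\ge\tfrac K2\,(1+\beta/\alpha)\,\zeta .
\end{equation}

\emph{Step 3: an upper bound for $r$.} Let $\tau=\beta+r^2$, so that $\tau\ge K^2\zeta^2/4\ge\zeta^2$. We have $\alpha\zeta^{2p-3}=\alpha^{(1-2p)^2/4}\le1$. Hence $\mathrm L(p)$ and \eqref{eq:r} give
\begin{equation}\label{eq:bw}
\beta\|w_\tau\|\le R\beta\zeta^{2p-2}\le R\,(\beta/\alpha)\,\zeta\le2Rr/K .
\end{equation}
By \eqref{eq:g}, $(A+\tau I)(g-\beta w_\tau)$ is a multiple of $n$. Write $g-\beta w_\tau=\sigma n+d$ with $d\perp n$, and test with $d$. Using \eqref{eq:cs},
\[
|d|_A^2+\tau\|d\|^2=-\sigma\ip{An}{d}\le|\sigma|\bigl(2\sqrt\alpha\,|d|_A+\lambda\|d\|\bigr).
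\]
Thus $\tau\|d\|^2\le\sigma^2\alpha+|\sigma|\lambda\|d\|$, and so $\|d\|\le|\sigma|(\sqrt{\alpha/\tau}+\lambda/\tau)$.

Put $\kappa=\alpha^{(1-2p)/4}\le1$. Then $\sqrt\alpha/\zeta=\lambda/\zeta^2=\kappa$ and $\eta\kappa=K\zeta$. Since $|\sigma|\le\eta/2+\beta\|w_\tau\|$,
\[
\|d\|\le\frac{4\kappa}{K}\,|\sigma|\le2\zeta+2\beta\|w_\tau\| .
\]
Combining this with \eqref{eq:r} and \eqref{eq:bw}, we arrive at
\[
0<r\le\|d\|+\beta\|w_\tau\|\le2\zeta+3\beta\|w_\tau\|\le\frac{4+6R}{K}\,r .
\]
This is impossible for $K>4+6R$.
\end{proof}

\begin{remark}
The mechanism is overdamping. If $|n|_A$ is small, a displacement along $n$ shows up in the data mainly through the skew coupling to $n^\perp$. The cubic term cancels this signal with a much smaller displacement in $n^\perp$. Adding the gradient of a convex function can therefore make a monotone equation less stable.
\end{remark}

\begin{remark}
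Statements (a) and (b) are uniform over a class, and the operator constructed in the proof depends on $\delta$. Lower bounds for one fixed operator are given in Theorem~\ref{thm:minimax}. None of the upper bounds requires a small source element. By \eqref{eq:defect}, they remain valid if \eqref{eq:lav} is solved only up to a defect of size $\delta$.
\end{remark}

\section{H\"older source conditions and examples}\label{sec:hoelder}

\subsection{Derivatives that preserve the linear rate}

\begin{corollary}\label{cor:op}
Let $A$ be bounded and accretive, $0<p<1/2$, $q=4p/(3+2p)$, $k\ge1/p$ and $M\ge\|A\|+6$. Statement \textup{(a)} of Theorem~\ref{thm:main} holds for every $e_0\in\mathcal R(A^p)$ if and only if there is $c$ such that
\begin{equation}\label{eq:op}
\|(A^*)^ph\|\le c\bigl(\ip{Ah}{h}^p+\|A^*h\|^q\bigr)\qquad\text{for all unit vectors }h .
\end{equation}
Every angle-bounded $A$ has this property. A normal $A$ has it if and only if there are $r,c'>0$ such that $|z|\le c'\operatorname{Re}z$ for all $z$ in its complex spectrum with $|z|\le r$.
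\end{corollary}

\begin{proof}
We have $\ip{A^pv}{h}=\ip{v}{(A^*)^ph}$. So the equivalence follows from Theorem~\ref{thm:main} and the uniform boundedness principle. The angle-bounded case follows from Lemma~\ref{lem:linear}(iii).

Let $A$ be normal. The sector condition gives $|z|^{2p}\le c''((\operatorname{Re}z)^{2p}+|z|^{2q})$ on the whole spectrum. Integrating against the spectral measure of $h$ and using Jensen's inequality proves \eqref{eq:op}. Conversely, the homogeneous form of \eqref{eq:op} extends to the complexification with constant $2c$, by treating real and imaginary parts separately. Approximate eigenvectors then give $|z|^p\le2c((\operatorname{Re}z)^p+|z|^q)$ on the spectrum. Since $q>p$, the last term can be absorbed for small $|z|$.
\end{proof}

\subsection{The Volterra operator}\label{subsec:volterra}

Let $X=L^2(0,1)$, $(Ah)(t)=\int_0^th(s)\,ds$, and $e_0(t)=t^{\nu-1/2}$ with $0<\nu<1/2$. Here $|h|_A^2=\frac12(\int_0^1h)^2$.

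For $0<\ell\le1$, let $f$ be the continuous function that equals $e_0$ on $[\ell,1]$ and is linear on $[0,\ell]$ with $f(0)=0$. Then $f=Af'$, $\|e_0-f\|\le C\ell^\nu$ and $\|f'\|\le C\ell^{\nu-1}$. For a unit vector $h$, the choice $\ell=\|A^*h\|$ gives $|\ip{e_0}{h}|\le C\|A^*h\|^\nu$. Thus $\mathrm S(p,q)$ holds whenever $p\le q\le\nu$. In particular $\mathrm L(\nu)$ holds, and the linear equation has the rate $O(\delta^{\nu/(1+\nu)})$.

On the other hand, the unit vector $h=\ell^{-1/2}(\mathbf 1_{(0,\ell/2)}-\mathbf 1_{(\ell/2,\ell)})$ satisfies
\[
|h|_A=0,\qquad\|A^*h\|\le\ell,\qquad\ip{e_0}{h}=c_\nu\ell^\nu\quad\text{with }c_\nu>0 .
\]
So $\mathrm S(p,q)$ fails for $q>\nu$. Solving $4p/(3+2p)=\nu$ gives $p=3\nu/(4-2\nu)$. For $k\ge(4-2\nu)/(3\nu)$ and $M\ge7$, Theorem~\ref{thm:main} shows that the best uniform exponent of Lavrentiev's method on $\mathcal F_k(A,M)$ is exactly $3\nu/(4+\nu)$, however the parameter is chosen.

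\subsection{Minimax exponents}

For $k\ge1$ and $0<\nu\le1$, define
\[
\gsa=\min\Bigl\{\frac{\nu}{1+\nu},\ \frac{k\nu}{k+1}\Bigr\},\qquad
\gmon=\min\Bigl\{\gsa,\ \frac{3\nu}{4+\nu},\ \frac{(3k-2)\nu}{4k-2}\Bigr\}.
\]
Comparing the entries shows that $\gmon<\gsa$ exactly when $\nu<1/2$ and $k\ge3$.

\begin{theorem}\label{thm:minimax}
Let $k\ge1$ and $0<\nu\le1$.
\begin{itemize}
\item[(i)] Suppose that Assumption~\ref{ass:F} and \eqref{eq:hoelder} hold with $\|v\|\le R$. If $\nu\ne1/2$, then \eqref{eq:rate} holds with $\gamma=\gmon$, and with $\gamma=\gsa$ if $A=A^*$. If $\nu=1/2$, it holds for every smaller positive $\gamma$.
\item[(ii)] There are a monotone operator $F$ on $\ell^2$, a point $x_0$ and constants $M,R,c>0$ with the following property. For every small $\delta$, two points satisfy the hypotheses of \textup{(i)} in the role of $x^\dg$, have images at most $\delta$ apart, and are at least $c\delta^{\gmon}$ apart. Hence no method has worst-case error $o(\delta^{\gmon})$. The same holds for $\gsa$ with a potential operator. If $\gmon=3\nu/(4+\nu)$, then $F$ can be taken to be a cubic polynomial.
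\end{itemize}
\end{theorem}

\begin{proof}
(i) Let $k\ge2$ and $\nu<1/2$. In \eqref{eq:pq}, the value $\gamma=\gmon$ gives $q=\nu$, and $\gamma=\gsa$ gives $p=\nu$. Apply Lemma~\ref{lem:linear}(iii) and Theorem~\ref{thm:upper}. If $k\ge2$ and $\nu>1/2$, both exponents equal $\nu/(1+\nu)$, and Proposition~\ref{prop:high} applies.

If $k=1$, both exponents equal $\nu/2$. Here we use an approximate source element, in the manner of \cite{bh,hkr}. Let $\beta=\sqrt\delta\ge\alpha=\delta^{1-\nu/2}$ and $z=\alpha w_\beta$. Then $\|z\|\le C\sqrt\delta$, and
\[
G(z)+\alpha z-\alpha e_0=\bigl(G(z)-Az\bigr)+\alpha(\alpha-\beta)w_\beta
\]
has norm at most $C\delta$ for small $\delta$. By \eqref{eq:defect}, $\|u\|\le\|z\|+C\delta/\alpha\le C\delta^{\nu/2}$.

For $\nu=1/2$, write $e_0=A^{\nu'}(A^{1/2-\nu'}v)$ with $\nu'<1/2$ and use the cases already proved.

(ii) Write the exponent in question as $\nu/(1+a)$. For $\gmon$, the number $a$ is the largest of
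\[
\nu,\qquad\frac1k,\qquad\frac{1+\nu}3,\qquad\frac{k}{3k-2};
\]
for $\gsa$ it is the larger of the first two. For $0<\lambda\le1$ we construct a smooth monotone map $H:\mathbb R^2\to\mathbb R^2$ and a point $\xi$ such that
\begin{equation}\label{eq:block}
H(0)=0,\qquad\|H'(0)^{-1}\|\le2/\lambda,\qquad\lambda^\nu\le|\xi|\le2\lambda^\nu,\qquad|H(\xi)|\le5\lambda^{1+a}.
\end{equation}
The derivatives of $H$ of orders $1,\dots,k+1$ will be bounded on bounded sets, uniformly in $\lambda$.

\emph{Case $a=\nu$.} Take $H(x)=\lambda x$ and $\xi=(\lambda^\nu,0)$.

\emph{Case $a=1/k$.} With $\rho=\lambda^{1/k}$, take $H(x)=\rho^{k+1}(\tanh(x_1/\rho),\tanh(x_2/\rho))$ and $\xi=(\lambda^\nu,0)$. In these first two cases $H$ is a gradient.

\emph{Case $a=(1+\nu)/3$.} Take
\begin{equation}\label{eq:cubic}
H(x)=(-\lambda x_2,\ \lambda x_1+x_2^3),\qquad\xi=(\lambda^\nu,-\lambda^a).
\end{equation}
Then $H(\xi)=(\lambda^{1+a},0)$, and $a\ge\nu$ gives the bound on $|\xi|$.

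\emph{Case $a=k/(3k-2)$ with $k\ge2$.} Put $\zeta=\lambda^a$ and $\rho=\lambda^{2/(3k-2)}$. Then $\zeta\le\rho$, $\zeta^3=\lambda\rho$ and $\zeta^2=\rho^k$. Fix a smooth nonincreasing function $g$ with $g=1$ on $(-\infty,0]$ and $g=0$ on $[1,\infty)$. With $s=x_1/\rho$, $t=x_2/\zeta$ and $\theta(t)=(\rho/\zeta)\tanh(\zeta t/\rho)$, set
\[
P=1-g(s)(1+\theta+\theta^2)+\int_0^sg^2,\qquad Q=t^3+\int_0^sg,\qquad H=\zeta^4\Bigl(\frac P\rho,\frac Q\zeta\Bigr).
\]
We have $\partial_sP\ge g^2$ and $\partial_tQ=3t^2$. Since $|\theta|\le|t|$, $0\le\theta'\le1$ and $1-\theta'\le|t|$,
\[
(\partial_tP+\partial_sQ)^2=g^2(1-\theta'-2\theta\theta')^2\le9g^2t^2\le4\,\partial_sP\,\partial_tQ .
\]
Thus $(P,Q)$ is monotone in $(s,t)$, and so $H$ is monotone in $x$.

Apart from $x_2^3$, each term of $H$ is a fixed function of $x/\rho$ with bounded derivatives, multiplied by one of the numbers $\lambda\zeta\le\lambda\rho\le\lambda\rho^2/\zeta=\rho^{k+1}$. This gives the uniform derivative bounds. Moreover,
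\[
H'(0)=\lambda\begin{pmatrix}\zeta/\rho&-1\\1&0\end{pmatrix}.
\]
Take $\xi_1=\lambda^\nu$, and choose $\xi_2\in[-\zeta,0]$ so that $Q=0$. At this point $|P|\le5$, so $|H(\xi)|\le5\lambda\zeta$. Hence \eqref{eq:block} holds.

\emph{The operator.} Let $H_j$ and $\xi^j$ correspond to $\lambda_j=2^{-j}$. On $\ell^2(\mathbb N;\mathbb R^2)$, define $F(x)=(H_j(x^j))_j$ and $x_0=(\xi^j)_j$. The norm of a block diagonal multilinear map is at most the supremum of the norms of its blocks. By Taylor's formula in each block, $F$ therefore has $k$ bounded, Lipschitz continuous derivatives on every ball. It is monotone, and it is a potential operator in the first two cases.

Let $x^{(j)}$ be $x_0$ with its $j$th block replaced by zero. Apply \eqref{eq:moment} to the accretive matrix $H_j'(0)^{-1}$. This shows that $x_0-x^{(j)}=F'(x^{(j)})^\nu v$ with $\|v\|\le C\lambda_j^{-\nu}|\xi^j|\le C$. The point $x_0$ satisfies \eqref{eq:hoelder} with $v=0$. Finally,
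\[
\|F(x_0)-F(x^{(j)})\|\le5\lambda_j^{1+a},\qquad\|x_0-x^{(j)}\|\ge\lambda_j^\nu .
\]
Choose the smallest $j$ with $5\lambda_j^{1+a}\le\delta$. The datum $F(x_0)$ is admissible for both points, so every method errs by at least $\lambda_j^\nu/2$ for one of them. This is a constant multiple of $\delta^{\nu/(1+a)}$ or more.
\end{proof}

\begin{remark}
The operator built from \eqref{eq:cubic} is a compact skew-adjoint operator plus a term $B^*\varphi(Bx)$ with $\varphi(t)=t^3$, which is the form of the test operators in \cite{ss}. The lower bounds apply in particular to the iterated Lavrentiev method with any stopping rule.

They also persist under the noise condition of Jin and Wang \cite{jw} used in \cite{ss}, which requires every residual to be at least a fixed fraction of the noise norm. To see this, append a coordinate on which $F$ is zero, and use the datum $(F(x_0),\delta)$. Its distance from the range is $\delta$, while the noise has norm at most $\sqrt2\,\delta$ for both solutions.
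\end{remark}

\section{Conclusion}

For globally monotone operators that are smooth near the solution, the role of self-adjointness depends on the order of the source condition. For $1/2<\nu\le1$, two Lipschitz derivatives give the linear rate for every accretive $A$. For $p<1/2$ and $k\ge1/p$, the uniform rate $O(\delta^{p/(1+p)})$ is governed exactly by the mixed condition $\mathrm S(p,4p/(3+2p))$. Under H\"older source conditions with $\nu<1/2$ and $k\ge3$, removing self-adjointness costs a power of $\delta$ for every method.

Two questions are not settled here. We have not found the exact source condition at $p=1/2$. Also, our upper bounds concern equation \eqref{eq:lav}; we do not show that a single Newton step for each member of a geometric parameter sequence attains them.

\end{document}
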